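# Product-of-experts VAEs can disregard all dependence in multimodal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal variational autoencoders (VAEs) are trained so that one modality can be generated from another. Mixture-of-experts models can lose variation through their cross-reconstruction terms, which the product-of-experts MVAE avoids. We determine what the MVAE learns at its global optimum as the decoder variance vanishes, for diagonal Gaussian experts, arbitrary decoder means and arbitrarily large latent spaces. On data with a joint density, the gap of its joint bound tends to the total correlation of the data. Under a support condition, the generated modalities become independent. For modalities that share a class, coherence falls to chance. The same objective is consistent on linear surjective data, and arbitrarily weak noise destroys this consistency.

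## 1 Introduction

Modalities often depend on each other although neither determines the other. Two images of the same digit and two assays of the same cell are examples. Surjective data is the extreme case in which one modality is a function of another. Measurement noise usually removes this property.

Wolff et al. (2022) showed that, on surjective data, the cross-reconstruction term of a mixture-of-experts VAE is maximized by a decoder that ignores variation within a class. They noted that the MVAE (Wu and Goodman, 2018) has no such term, proposed models without it as a remedy, and asked how this would affect robustness.

In experiments, the MVAE often generates modalities that do not match. Shi et al. (2019) attributed this to precisions that become miscalibrated during training, while Kutuzova et al. (2021) obtained much better coherence from products of experts with other objectives. Caretti and Sanguinetti (2026) argued that a single fused latent variable makes generated modalities too dependent. The theory of Daunhawer et al. (2022) concerns mixture-based objectives. We know of no earlier result that identifies the optimum of the nonlinear MVAE.

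We identify it in the limit of small decoder variance, which Dai and Wipf (2019) used to show that unimodal VAEs can recover their data distribution. In this limit, no MVAE outperforms separate unimodal VAEs placed side by side, and every near-optimal MVAE loses the dependence between modalities. The failure therefore persists with unlimited data, unlimited capacity and exact optimization.

## 2 Method

Let $X=(X_1,\dots,X_M)$ with $X_m\in\mathbb R^{d_m}$. Assume that $X$ has a density $P$ with bounded support and finite differential entropy $h(X)$. Every sub-collection $X_A$, $A\subseteq[M]$, then has finite entropy too. Write $P_m$ for the marginals and $Q=\prod_mP_m$. The total correlation is
$$\mathrm{TC}(X_A)=\sum_{m\in A}h(X_m)-h(X_A).$$
For two modalities, it is the mutual information.

The generative model is
$$g\sim\gamma=\mathcal N(0,I_k),\qquad x_m\sim p(x_m\mid g)=\mathcal N(\mu_m(g),\sigma^2I),$$
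with conditionally independent modalities. Its data density is $p(x)$. The inference model is $q(g\mid x_A)\propto\gamma(g)\prod_{m\in A}\tilde q_m(g\mid x_m)$, with diagonal Gaussian experts $\tilde q_m$. Thus coordinate $j$ of $q(\cdot\mid x_m)$ has a mean $a_{mj}(x_m)$ and a precision $\lambda_{mj}(x_m)\ge1$, where we allow equality. The joint posterior $q(\cdot\mid x)$ has precisions and means
$$\lambda_j=1+\sum_m(\lambda_{mj}-1),\qquad a_j=\frac1{\lambda_j}\sum_m\lambda_{mj}a_{mj}.\tag{1}$$
The functions $\mu_m,a_{mj},\lambda_{mj}$ are arbitrary Borel functions.

The objective is
$$L=\sum_{\emptyset\ne A\subseteq[M]}w_A\,\mathrm{ELBO}_A,\qquad 
\mathrm{ELBO}_A=\mathbb E_{P(x_A)q(g\mid x_A)}\log\frac{\gamma(g)p(x_A\mid g)}{q(g\mid x_A)}.$$
The fixed weights $w_A\ge0$ are positive for singletons and for $A=[M]$. This includes the sub-sampled objective of Wu and Goodman and the three-term objective used by Wolff et al. Up to constants, weighting the KL term by $\beta$ replaces $\sigma^2$ by $\beta\sigma^2$, so our limit also describes $\beta\to0$.

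Maximizing $L$ minimizes $\sum_Aw_A\Delta_A$, where
$$\Delta_A=-h(X_A)-\mathrm{ELBO}_A=\mathrm{KL}\big(P(x_A)q(g\mid x_A)\,\|\,\gamma(g)p(x_A\mid g)\big).\tag{2}$$
Abbreviate $\Delta=\Delta_{[M]}$ and $\Delta_m=\Delta_{\{m\}}$. Generating all other modalities from an observed $x_m$ produces the density
$$p^{(m)}(x)=P_m(x_m)\int q(g\mid x_m)\prod_{n\ne m}p(x_n\mid g)\,dg.$$
Pinsker's inequality gives
$$\mathrm{TV}(p^{(m)},p)\le\sqrt{\Delta_m/2}.\tag{3}$$

All limits are along a sequence of models with fixed data and $\sigma\to0$. The latent dimension $k$ may grow at any speed. The sequence is *near-optimal* if $k\ge\sum_md_m$ and $L$ is within $o(1)$ of its supremum for the given $\sigma$ and $k$.

**Theorem 1.** *Every near-optimal sequence has the following properties.*

1. *$\Delta_A\to\mathrm{TC}(X_A)$ whenever $w_A>0$. In particular, $\Delta_m\to0$.*
2. *Let $B=B_1\times\dots\times B_M$ be a Borel set with $Q(B)>0$, on which $P>0$ holds $Q$-almost everywhere. Then $\int_B|p-Q|\to0$, and $\int_B|p^{(m)}-Q|\to0$ for every $m$.*

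*In particular, if $P>0$ holds $Q$-almost everywhere, then joint and cross-modal generation both converge in total variation to the product of the marginals.*

We use three lemmas, proved in the appendices. Let $\mathbb P$ and $\mathbb P_m$ be the laws of $(X,G)$ when $X\sim P$ and $G$ is drawn from $q(\cdot\mid X)$ and $q(\cdot\mid X_m)$, respectively.

**Lemma 1.** *There are unimodal models with $d_m$ latent coordinates and $\Delta_m\to0$.*

**Lemma 2.** *Suppose that $\Delta,\Delta_1,\dots,\Delta_M$ are bounded. Fix Borel maps $\ell_m$ from $\mathbb R^{d_m}$ to finite sets. For each model, one can choose index sets $S_m=S_m(X_m)\subseteq[k]$, partitions $(E_{m,b})_b$ of $\mathbb R^k$, and events $F_{m,b,S}$ depending only on $g_S$, such that, with $F_{m,b}=\bigcup_SF_{m,b,S}$:*

- *(a) The sizes $|S_m|$ are bounded in probability, and $S_1,\dots,S_M$ are pairwise disjoint with probability tending to one.*
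- *(b) $\gamma(F_{m,b}\setminus E_{m,b})\to0$.*
- *(c) For $b=\ell_m(X_m)$, we have $G\in E_{m,b}\cap F_{m,b,S_m}$ with probability tending to one, under both $\mathbb P$ and $\mathbb P_m$.*

**Lemma 3.** *Suppose that $\Delta$ is bounded, every $\Delta_m\to0$, and $B$ is as in Theorem 1. Under the generative model, the indicators $1\{X_m\in B_m\}$ converge in law to independent Bernoulli variables with means $P_m(B_m)$.*

We also use the van den Berg–Kesten–Reimer inequality (van den Berg and Kesten, 1985; Reimer, 2000), in its form for several events on general product spaces (Arratia et al., 2018). If each event $F_{m,S}$ depends only on $g_S$, then
$$\gamma\Big(\bigcup_{S_1,\dots,S_M\text{ pairwise disjoint}}\ \bigcap_mF_{m,S_m}\Big)\le\prod_m\gamma\Big(\bigcup_SF_{m,S}\Big).\tag{4}$$

(Proof of Theorem 1)

*Step 1: a lower bound.* We claim that every sequence with bounded $\Delta,\Delta_1,\dots,\Delta_M$ satisfies
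$$\liminf\Delta\ge\mathrm{TC}(X).\tag{5}$$
Fix $\ell=(\ell_1,\dots,\ell_M)$. For $b=(b_1,\dots,b_M)$, let $P(b)$ and $Q(b)$ be the probabilities of $\ell(X)=b$ under $P$ and $Q$. Put
$$\mathrm{TC}_\ell=\sum_bP(b)\log\frac{P(b)}{Q(b)}.$$
Relative entropy is the limit of its values on refining finite partitions that generate the Borel sets. Hence $\sup_\ell\mathrm{TC}_\ell=\mathrm{TC}(X)$.

Apply Lemma 2. Let $D_b$ consist of those $g\in\bigcap_mE_{m,b_m}$ that lie in $\bigcap_mF_{m,b_m,S_m}$ for some pairwise disjoint $S_1,\dots,S_M$. The sets $D_b$ are disjoint. By (a)–(c) and (4),
$$\mathbb P(G\in D_{\ell(X)})\to1,\qquad \gamma(D_b)\le\prod_m\gamma(E_{m,b_m})+o(1).\tag{6}$$
In particular, $\mathbb P(G\in D_b)\to P(b)$.

Pass to a subsequence on which $\Delta$ tends to its lower limit, each $\gamma(D_b)$ converges, and $\gamma(E_{m,\cdot})$ converges to a probability vector $e_m$. Apply data processing to (2), using the partition of latent space into the $D_b$ and the remainder. Lower semicontinuity of relative entropy gives
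$$\liminf\Delta\ge\sum_bP(b)\log\frac{P(b)}{\prod_me_m(b_m)}\ge\mathrm{TC}_\ell.$$
Taking the supremum over $\ell$ proves (5).

*Step 2: the optimal value.* Place the models of Lemma 1 on disjoint blocks of coordinates. Outside block $m$, set $\lambda_{mj}=1$ and $a_{mj}=0$. Then $\mathrm{ELBO}_A=\sum_{m\in A}\mathrm{ELBO}_{\{m\}}$, so $\Delta_A\to\mathrm{TC}(X_A)$. Consequently, every near-optimal sequence satisfies
$$\sum_Aw_A\Delta_A\le\sum_Aw_A\mathrm{TC}(X_A)+o(1).\tag{7}$$
All gaps with positive weight are therefore bounded. Applying (5) to the modalities in $A$ gives $\liminf\Delta_A\ge\mathrm{TC}(X_A)$ for each of these gaps. Together with (7), this proves part 1.

*Step 3: the density on the data.* Let $r=P/Q$ and
$$\Gamma=\frac{\gamma(G)p(X\mid G)}{Q(X)q(G\mid X)}.$$
We show that $\Gamma\to1$ in $\mathbb P$-probability. Fix $\ell$ and $\kappa>0$. Put $\varphi(b)=P(b)/Q(b)$, with $0/0=0$, and $\psi=\kappa+\sum_b\varphi(b)1_{D_b}$.

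Since $\Delta_m\to0$, Pinsker's inequality and (c) give $\gamma(E_{m,b_m})\to P_m(\ell_m=b_m)$. Thus (6) implies
$$\int\psi\,d\gamma\le1+\kappa+o(1),\qquad \mathbb E\log\psi(G)\ge\mathrm{TC}_\ell-o(1).$$
Define
$$U=\frac{\Gamma\,\psi(G)}{r(X)},\qquad U'=\frac{\kappa+\varphi(\ell(X))}{r(X)}.$$
We have $\mathbb EU\le\int\psi\,d\gamma$ and $\mathbb E\log U=\mathbb E\log\psi(G)-\Delta$. Likewise, $\mathbb EU'\le1+\kappa$ and $\mathbb E\log U'\ge\mathrm{TC}_\ell-\mathrm{TC}(X)$. Hence, for both $Z=U$ and $Z=U'$,
$$\limsup\mathbb E[Z-1-\log Z]\le\kappa+\mathrm{TC}(X)-\mathrm{TC}_\ell.$$
The right side can be made arbitrarily small. The integrand is nonnegative and is bounded away from zero outside any neighborhood of $1$. Since $\Gamma=U/U'$ on $\{G\in D_{\ell(X)}\}$, it follows that $\Gamma\to1$ in probability.

*Step 4: total variation.* We have $p(X)/Q(X)=\mathbb E[\Gamma\mid X]$, so
$$\mathbb E_P(1-p/Q)_+\le\mathbb E(1-\Gamma)_+\to0.$$
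The restriction of $Q$ to $B$ is absolutely continuous with respect to $P$. Therefore $\int_B(Q-p)_+\to0$. Lemma 3 gives $p(B)\to Q(B)$, and so
$$\int_B|p-Q|=2\int_B(Q-p)_++p(B)-Q(B)\to0.$$
Equation (3) transfers the result to $p^{(m)}$. ∎

Intuitively, a precise decoder forces each expert to pin some latent coordinates almost exactly, as in the polarized regime of unimodal VAEs (Dai and Wipf, 2019; Rolínek et al., 2019). The unimodal terms allow each expert only the precision that its own modality needs. The joint term needs all of that precision, so two experts cannot pin the same coordinate. The modalities are then determined by disjoint sets of independent coordinates. These sets may depend on the input in complicated ways, but (4) shows that this cannot make real pairs more likely than independence would.

## 3 Examples

**A shared class.** Let a class $Y$ have probabilities $\omega_1,\dots,\omega_C>0$. Suppose that the modalities are independent given $Y$, and that $X_m\in B_{m,Y}$ for a Borel partition $(B_{m,c})_c$ of $\mathbb R^{d_m}$. This idealizes the MNIST–SVHN pairing of Shi et al. (2019). We keep the assumptions on $P$ from Section 2.

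On $\prod_mB_{m,c}$ we have $P=\omega_c^{1-M}Q$. By Theorem 1, Lemma 3 therefore applies to each class along any near-optimal sequence. Together with (3), it gives
$$\Pr(\text{a cross-generated modality has the class of the input})\to\sum_c\omega_c^2,$$
$$\Pr(\text{all modalities of a prior sample have the same class})\to\sum_c\omega_c^M.$$
Both limits are the chance levels, although each modality determines the class exactly.

**Surjective data.** Let $X_2=\Phi X_1$ for a matrix $\Phi$ of full row rank, as in cropping, downsampling or grayscale conversion. There is now no joint density, and the outcome is reversed.

**Theorem 2.** *Let $X_1$ have a density with bounded support and finite entropy, and let $X_2=\Phi X_1$. Along every near-optimal sequence, $p$, $p^{(1)}$ and $p^{(2)}$ converge weakly to the law of $(X_1,X_2)$.*

The proof is in App. E. On such data, the MVAE captures the full variation of $X_1$ given $X_2$, in line with the suggestion of Wolff et al.

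**Noisy surjective data.** Fix $\varepsilon>0$. Draw $X_2$ from $\mathcal N(\Phi X_1,\varepsilon^2I)$, conditioned on a fixed large ball. Its conditional density is bounded above and below on that ball. Hence $P$ has finite entropy and is positive $Q$-almost everywhere. By Theorem 1, the generated modalities become independent, however small $\varepsilon$ is. The consistency in Theorem 2 is thus not robust to noise.

## 4 Conclusion

Removing cross-reconstruction from the objective can replace the loss of variation by a complete loss of dependence. The generative family is not responsible: by Lemma 1, an ordinary VAE on the concatenated modalities has a vanishing gap. The loss arises when the same diagonal Gaussian experts must serve both the unimodal and the joint bounds.

Our results are asymptotic, and we prove no rate. We expect convergence to be slow when the modalities are strongly dependent. We do not treat categorical decoders, learned decoder variances, full-covariance experts, or training without the unimodal terms. A natural next question is how small the variance must be, for a given architecture, before independence becomes optimal.

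## A Unimodal bounds can be tight

We prove Lemma 1. It is a version of the small-variance construction of Dai and Wipf (2019) with diagonal encoders. We drop the index $m$.

Take a dyadic grid of side $\rho$. Let $C_i$ be its finitely many cubes with mass $p_i>0$, and let $C_i^+$ be the concentric open cubes of side $(1+\rho)\rho$. Split the latent space $\mathbb R^d$ along its first coordinate into slabs of prior mass $p_i$.

On slab $i$, let each coordinate of $\mu$ be an increasing affine function of the normal distribution function of the corresponding latent coordinate. Choose these functions so that the prior conditioned on the slab maps to the uniform law on $C_i^+$.

For $x\in C_i$, let $a(x)$ be its preimage in slab $i$, and let $J_1,\dots,J_d$ be the diagonal entries of the Jacobian there. Use mean $a(x)$ and precisions $J_j^2/\sigma^2$, which exceed one for small $\sigma$.

The points $a(x)$ stay in compact subsets of the open slabs, and $\mu$ is bounded. Taylor expansion and Gaussian tail bounds therefore give, uniformly in $x$,
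$$\frac{\mathbb E\|x-\mu(G)\|^2}{\sigma^2}\to d,\qquad 
\mathrm{KL}(q\|\gamma)=\sum_j\log\frac{J_j}\sigma-\frac d2+\frac{\|a(x)\|^2}2+o(1).$$
So the ELBO at $x$ tends to
$$\log\frac{\gamma(a(x))}{\prod_jJ_j}=\log\frac{p_i}{(1+\rho)^d\rho^d}.$$
The mean of this limit tends to $-h(X)$ as $\rho\to0$. Letting $\rho$ decrease slowly enough with $\sigma$ proves the lemma. ∎

## B Small approximate witnesses rarely mislead

For $E\subseteq\mathbb R^k$, let $\gamma(E\mid g_S)$ be its probability when the coordinates outside $S$ are resampled. Goldstein and Rinott (2016) studied disjoint occurrence for witnesses $S$ that make this probability large. We need a bound on their error that does not depend on $k$. Its proof follows Bourgain (in Friedgut, 1999) and Hatami (2012) in using large Efron–Stein components.

**Lemma 4.** *For every integer $s\ge1$ and $\kappa>0$, there is $\delta>0$ such that, for all $k$ and all Borel $E\subseteq\mathbb R^k$,*
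$$\gamma\{g\notin E:\ \gamma(E^c\mid g_S)\le\delta\text{ for some }|S|\le s\}\le\kappa.$$

(Proof) Put $f=1_{E^c}$ and $f_S=\mathbb E[f\mid g_S]$. The Efron–Stein components
$$f^W=\sum_{U\subseteq W}(-1)^{|W\setminus U|}f_U$$
satisfy $f_S=\sum_{W\subseteq S}f^W$.

Given $g_U$, the components with $W\supseteq U$ are orthogonal. Their sum is $\prod_{j\in U}(\mathrm{Id}-\mathbb E_j)f$, where $\mathbb E_j$ integrates out $g_j$. This sum is bounded in absolute value by $2^{|U|}$, so
$$\sum_{W\supseteq U}\mathbb E[(f^W)^2\mid g_U]\le4^{|U|}.\tag{8}$$

Call $W$ *$\tau$-heavy* at $g$ if $|f^W(g)|>\tau$. Call $S$ *$\tau$-covered* if it is a union of $\tau$-heavy sets, counting the empty set as covered. This event depends only on $g_S$. Let $N_t=\sum_{|S|=t}\gamma(S\text{ is covered})$, so $N_0=1$.

Every nonempty covered set is the union of a smaller covered set $S'$ and a heavy set $W$. Condition on $g_{S'}$ and group the sets $W$ by $U=W\cap S'$. By (8) and Markov's inequality, the conditional expected number of heavy sets is at most $5^{|S'|}/\tau^2$. Thus
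$$N_t\le\sum_{t'<t}5^{t'}N_{t'}/\tau^2.$$
By induction, $N_t\le C(t,\tau)$ for constants that do not depend on $k$ or $E$.

Set $\delta_0=\kappa/(s+1)$ and, for $1\le t\le s$,
$$\tau_t=\delta_{t-1}/2^{t+1},\qquad\delta_t=\min\{\delta_{t-1}/2,\ \delta_0/C(t,\tau_t)\}.$$
Take $\delta=\delta_s$. For $g$ in the set to be bounded, choose $S$ of the smallest size $t\le s$ with $f_S(g)\le\delta_t$.

If $t\ge1$, then $S$ is $\tau_t$-covered. Otherwise, the union $S'$ of its heavy subsets is smaller than $S$, and
$$f_{S'}(g)\le f_S(g)+2^t\tau_t\le\delta_{t-1}\le\delta_{|S'|},$$
which contradicts minimality.

Let $H_S$ be the event that $f_S\le\delta_{|S|}$ and $S$ is empty or $\tau_{|S|}$-covered. It depends only on $g_S$. The measure to be bounded is therefore at most
$$\sum_{|S|\le s}\mathbb E[f1_{H_S}]=\sum_{|S|\le s}\mathbb E[f_S1_{H_S}]\le\delta_0+\sum_{t=1}^s\delta_tC(t,\tau_t)\le\kappa.\qquad∎$$

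## C Experts pin disjoint coordinates

We prove Lemma 2. No constant below depends on $k$.

*Step 1: rates.* Let $A$ be a singleton or $[M]$, put $d_A=\sum_{m\in A}d_m$, and draw $G\sim q(\cdot\mid X_A)$. The log-likelihood ratio $Z$ in (2) satisfies $\mathbb EZ=\Delta_A$ and $\mathbb Ee^{-Z}\le1$. Hence $\mathbb E|Z|\le\Delta_A+2$.

Under the generative model, $\exp(\|X_A-\mu_A(G)\|^2/(4\sigma^2))$ has mean $2^{d_A/2}$. The variational inequality for relative entropy then gives
$$\mathbb E\|X_A-\mu_A(G)\|^2\le\sigma^2(4\Delta_A+2d_A\log2).\tag{9}$$
Since $\mathbb E|\log P(X_A)|<\infty$, the variable
$$\iota=\log\frac{q(G\mid X_A)}{\gamma(G)}=Z-\log P(X_A)+\log p(X_A\mid G)$$
satisfies $\mathbb E|\iota-d_A\log(1/\sigma)|=O(1)$. Its conditional mean is $R_A=\mathrm{KL}(q(\cdot\mid X_A)\|\gamma)$. It follows that
$$\mathbb E|\iota-R_A|=O(1),\qquad\mathbb E\Big|\sum_mR_{\{m\}}-R_{[M]}\Big|=O(1).\tag{10}$$

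For $A=\{m\}$ and given $X$, the variable $\iota$ is a quadratic polynomial in Gaussians. Its variance is
$$\sum_j\Big[\tfrac12(1-1/\lambda_{mj})^2+a_{mj}^2/\lambda_{mj}\Big].$$
Gaussian polynomials of degree at most two satisfy $\|f\|_4\le3\|f\|_2$ (Janson, 1997, Ch. 5). Hölder's inequality then gives $\|f\|_2\le9\|f\|_1$. Apply this conditionally to $\iota-R_A$. By (10),
$$V=\sum_{m,j}v_{mj},\qquad v_{mj}=(1-1/\lambda_{mj})^2+a_{mj}^2/\lambda_{mj},$$
is bounded in probability.

*Step 2: no coordinate is pinned twice.* Put $u(y)=\log y-1+1/y\ge0$. A diagonal Gaussian has divergence $\frac12\sum_j[u(\lambda_j)+a_j^2]$ from $\gamma$.

By (1), $\sum_m\lambda_{mj}^2\le\lambda_j^2+M-1$. Cauchy–Schwarz therefore gives
$$a_j^2\le\sum_ma_{mj}^2+M\sum_ma_{mj}^2/\lambda_{mj}.$$
Write $\max_m\lambda_{mj}=1+t$. Then $\lambda_j\in[1+t,1+Mt]$, and $u'\le Mt/(1+t)^2$ on that interval. Thus
$$u(\lambda_j)\le u(1+t)+M^2\Big(1-\frac1{1+t}\Big)^2.$$
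Let $\lambda_j^{(2)}$ be the second largest of $\lambda_{1j},\dots,\lambda_{Mj}$. Summing the last two displays over $j$ yields
$$\sum_ju(\lambda_j^{(2)})\le2\Big(\sum_mR_{\{m\}}-R_{[M]}\Big)+M^2V.$$
Hence $\Lambda=\max_j\lambda_j^{(2)}$ is bounded in probability.

*Step 3: decoding the cells.* By (9), $X_m-\mu_m(G)\to0$ in probability under both $\mathbb P$ and $\mathbb P_m$. If the cells of $\ell_m$ have null boundaries, take $E_{m,b}=\{g:\ell_m(\mu_m(g))=b\}$. In general, approximate $\ell_m$ in $P_m$-probability by maps that are constant on grid cubes, and refine the approximation slowly along the sequence. In both cases,
$$G\in E_{m,\ell_m(X_m)}\quad\text{with probability tending to one under }\mathbb P\text{ and }\mathbb P_m.\tag{11}$$

*Step 4: the pinned coordinates suffice.* Fix an integer $T\ge2$ and put $S_m=\{j:\lambda_{mj}>T\}$. Then $|S_m|\le4V$, whatever the value of $T$. On the event $\mathcal A=\{V\le T,\ \Lambda\le T\}$, these sets are disjoint and have size at most $4T$.

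Given $X$, let $\nu$ be the law obtained by drawing $G$ from $q(\cdot\mid X)$ or from $q(\cdot\mid X_m)$, and then resampling the coordinates outside $S_m$ from the prior. In both cases, we claim that on $\mathcal A$,
$$\mathrm{KL}\big(\nu\,\|\,q(\cdot\mid X_m)\big)\le C(M,T).\tag{12}$$
A coordinate $j\notin S_m$ contributes
$$\tfrac12(\lambda_{mj}-1-\log\lambda_{mj}+\lambda_{mj}a_{mj}^2)\le T^2v_{mj},$$
and these terms sum to at most $T^3$.

A coordinate $j\in S_m$ contributes nothing in the unimodal case. In the joint case, it contributes at most $\frac12[\log M+\lambda_{mj}(a_j-a_{mj})^2]$. By (1),
$$\lambda_j(a_j-a_{mj})=\sum_{n\ne m}\big[\lambda_{nj}a_{nj}-(\lambda_{nj}-1)a_{mj}\big].$$
Here $\lambda_{nj}\le T$, $|a_{nj}|\le T$ and $|a_{mj}|\le\sqrt{T\lambda_{mj}}$. So $\sqrt{\lambda_{mj}}\,|a_j-a_{mj}|\le2MT^2$. There are at most $4T$ such coordinates, which proves (12).

Let $E=E_{m,\ell_m(X_m)}$. On $\mathcal A$, data processing gives
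$$\nu(E^c)\log\frac1{q(E^c\mid X_m)}\le C(M,T)+\log2.$$
By (11), $q(E^c\mid X_m)\to0$ in probability. Therefore, under both $\mathbb P$ and $\mathbb P_m$,
$$\mathbb E\big[1_{\mathcal A}\,\gamma(E^c\mid G_{S_m})\big]=\mathbb E[1_{\mathcal A}\,\nu(E^c)]\to0.\tag{13}$$

Take $\delta$ from Lemma 4 with $s=4T$ and $\kappa=1/T$. Define
$$F_{m,b,S}=\{g:\gamma(E_{m,b}^c\mid g_S)\le\delta\}$$
for $|S|\le4T$, and let this event be empty for larger $S$. The measure in (b) is then at most $1/T$. By (11), (13) and Markov's inequality, disjointness and (c) fail with probability at most $P(\mathcal A^c)+o(1)$.

Steps 1 and 2 show that $P(\mathcal A^c)\to0$ as $T\to\infty$, uniformly along the sequence. Letting $T$ increase slowly enough proves (a)–(c). ∎

## D Generated modalities are independent

We prove Lemma 3. The procedure below is a randomized form of the classical conversion of certificates into decision trees (Blum and Impagliazzo, 1987; see Smyth, 2002, for an approximate version).

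Apply Lemma 2 with $\ell_m=1_{B_m}$. Since $\Delta_m\to0$, property (c) and the bound on $|S_m|$ also hold when $(G,X_m)$ comes from the generative model.

*A query procedure.* Fix $m$. Draw $G\sim\gamma$ and $X^0\sim p(x_m\mid G)$, and hide both. The procedure maintains the set $I$ of coordinates of $G$ that it has read, initially empty. Round $t=1,\dots,N$ has two steps:

1. Draw $G^t$ equal to $G$ on $I$ and with fresh standard normal coordinates elsewhere. Draw $X^t\sim p(x_m\mid G^t)$.
2. If $X^t\in B_m$, call the round successful and read $G$ on $S^t=S_m(X^t)$.

Given the history before round $t$, the pairs $(G,X^0)$ and $(G^t,X^t)$ are independent and identically distributed. In particular, $(G^t,X^t)$ has the generative law. Write $S^0=S_m(X^0)$, and let $\pi_t$ be the conditional probability of $X^0\in B_m$ given this history.

*The procedure predicts its modality.* With $I$ denoting the set read before round $t$, we claim that
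$$\Pr(X^0\notin B_m,\ X^t\in B_m,\ S^0\cap S^t\subseteq I)\to0.\tag{14}$$
Form $G'$ by taking each coordinate from $G$ or $G^t$ according to independent fair coins. Given the history, $G'$ has the same law as $G$. Thus $G'\sim\gamma$.

Suppose that the event in (14) occurs, both sets have size at most $s$, and (c) holds for both pairs. With probability at least $4^{-s}$ over the coins, $G'$ agrees with $G$ on $S^0$ and with $G^t$ on $S^t$. It then belongs to $F_{m,0}\cap F_{m,1}$, which has prior mass $o(1)$ by (b). Taking the limit along the sequence and then letting $s\to\infty$ proves (14).

Thus, outside an event of probability $o(1)$, every successful round reads a new coordinate of $S^0$ whenever $X^0\notin B_m$. For fixed $N$, it follows that
$$\frac1N\sum_{t=1}^N\mathbb E[\pi_t(1-\pi_t)]\le\mathbb E\min\{1,|S^0|/N\}+o(1).$$
Let $\pi^{(m)}$ be the $\pi_t$ with the smallest expectation in this sum. Since $|S^0|$ is bounded in probability,
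$$\mathbb E\big|1\{X^0\in B_m\}-\pi^{(m)}\big|=2\,\mathbb E[\pi^{(m)}(1-\pi^{(m)})]\le\epsilon_N+o(1),\tag{15}$$
where $\epsilon_N\to0$ as $N\to\infty$.

*Different procedures rarely meet.* Run all $M$ procedures with independent internal randomness in two experiments. In the first, they query the same $G$. In the second, they query independent copies of $G$.

In the second experiment, draws from different procedures are independent, and their laws converge in total variation to the $P_m$. By (a) and absolute continuity on $B$,
$$Q\{x\in B:\ S_m(x_m)\cap S_n(x_n)\ne\emptyset\}\to0\qquad(m\ne n).$$
Since $Q(B)>0$, the same holds if we require only $x_m\in B_m$ and $x_n\in B_n$. A union bound over pairs of rounds shows that two procedures read a common coordinate with probability $o(1)$.

Generate each coordinate only when it is first read. This couples the two experiments so that they agree until two procedures read a common coordinate. Hence, in the first experiment, the law of $(\pi^{(1)},\dots,\pi^{(M)})$ is within $o(1)$ in total variation of the product of its marginals.

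By (15), for every $A\subseteq[M]$, the generative model satisfies
$$\Big|\Pr(X_m\in B_m\text{ for all }m\in A)-\prod_{m\in A}P_m(B_m)\Big|\le M\epsilon_N+o(1).$$
Letting $N\to\infty$ proves the lemma. ∎

## E The MVAE is consistent on linear surjective data

We prove Theorem 2. After orthogonal changes of coordinates, $X_1=(W,U)$ and $X_{2i}=s_iW_i$, with $s_i>0$ for $i\le d_2$. For these $i$, put $\bar\mu_i=(\mu_{1i}+s_i\mu_{2i})/(1+s_i^2)$. For $i>d_2$, put $s_i=0$ and $\bar\mu_i=\mu_{1i}$. For $i\le d_2$,
$$(W_i-\mu_{1i})^2+(s_iW_i-\mu_{2i})^2=(1+s_i^2)(W_i-\bar\mu_i)^2+\frac{(s_i\mu_{1i}-\mu_{2i})^2}{1+s_i^2}.$$
Consequently,
$$-\mathrm{ELBO}_{\{1,2\}}=c_\sigma+\bar\Delta+\Xi,\qquad 
\Xi=\mathbb E\sum_{i\le d_2}\frac{(s_i\mu_{1i}(G)-\mu_{2i}(G))^2}{2\sigma^2(1+s_i^2)}.$$
Here $c_\sigma$ depends only on $\sigma$ and the data. The term $\bar\Delta\ge0$ is the gap (2) of a VAE for $X_1$ with encoder $q(\cdot\mid X_1,\Phi X_1)$, decoder mean $\bar\mu$ and decoder variances $\sigma^2/(1+s_i^2)$.

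We first construct models for which $\Delta_1,\Delta_2,\bar\Delta$ and $\Xi$ all tend to zero. Apply the construction of App. A to $W$, using $d_2$ latent coordinates. Within the slab of each cube $C_i$, apply it to the law of $U$ given $W\in C_i$, using the same $\rho$ and $d_1-d_2$ further coordinates. This defines a decoder $\mu_1$ that acts coordinatewise on finitely many boxes. Put $\mu_2=\Phi\mu_1$, so that $\Xi=0$.

Define expert 1 as in App. A. On the first $d_2$ coordinates, give expert 2 the same means and the precisions $s_i^2J_i^2/\sigma^2$. These depend only on $W$, and hence only on $X_2$. On the other coordinates, give it mean zero and precision one.

By (1), the joint posterior has precisions $(1+s_i^2)J_i^2/\sigma^2+O(1)$, and its means differ from those of expert 1 by $O(\sigma^2)$. The calculation of App. A therefore applies to each of $\Delta_1,\Delta_2$ and $\bar\Delta$. All three tend to zero when $\rho$ decreases slowly enough.

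The four quantities are nonnegative, so they tend to zero along every near-optimal sequence. Since $\bar\Delta\to0$, the law of $G$ under the joint posterior approaches $\gamma$ in total variation. Since $\Xi\to0$, it follows that $\mu_2-\Phi\mu_1\to0$ in $\gamma$-probability. Hence generated samples satisfy $X_2-\Phi X_1\to0$ in probability.

Finally, $\Delta_1\to0$ implies that the law of the generated $X_1$ converges to $P_1$. So $p$ converges weakly to the law of $(X_1,\Phi X_1)$, and (3) gives the same limit for $p^{(1)}$ and $p^{(2)}$. ∎
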